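\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Np}{\mathbb{N}_{>0}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\Sat}{\mathcal{F}_{\mathrm{sat}}}
\newcommand{\Free}{\mathcal{F}_{\mathrm{free}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\poly}{\mathsf{poly}}

\title{Realizing Antichains in Concurrent Parameterized Games}
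\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertrand, Bouyer and Staquet describe the winning region of a concurrent
parameterized reachability game by an antichain. At each vertex, it lists the
maximal sets of numbers of opponents that Eve can beat with one strategy. We ask
the converse question: which antichains come from small arenas, and does it
matter whether the arena is deterministic?

For antichains over $n$ numbers, we show that arenas are equivalent, up to a
polynomial in their size and in $n$, to Boolean circuits with negation and with
gates that restrict the input set. In particular, every non-empty
downward-closed family with a small ordinary circuit is the winning region of a
small arena. For deterministic arenas this fails, with no complexity assumption.
We exhibit acyclic arenas with $m$ edges whose antichain requires
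$2^{\Omega(m)}$ edges in every deterministic arena, whatever its constraints.
For determinizing acyclic arenas, this is optimal up to the constant in the
exponent. The same lower bound holds for a family with circuits of size
$m^{O(1)}$, namely the satisfiable subsets of a list of linear equations.
\end{abstract}

\section{Introduction}

\paragraph{Succinctness of finite models.}
Two formalisms may describe the same objects at very different costs. Finite
automata are the standard example: non-determinism adds no language, but
removing it may take exponentially many states. A statement of this kind
requires a notion of what a model \emph{describes}. For a game, the name of the
winner is too coarse a notion. It becomes richer when the game has a hidden
parameter, since one can then record what a player must know about that
parameter in order to win.

\paragraph{Concurrent parameterized games.}
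In the games of Bertrand, Bouyer and Majumdar~\cite{BBM19}, Eve tries to reach a
target without being told how many opponents she faces. Every edge carries a
constraint on that number, so the play gradually informs her. When constraints
are finite unions of intervals, deciding whether she wins is $\NP$-complete on
deterministic arenas and $\PSPACE$-complete in general. Bertrand, Bouyer and
Staquet~\cite{BBS26} compute more than the winner. For each vertex $v$, their
algorithms return the antichain of maximal elements of the family $\Win(v)$ of
all sets $K$ such that Eve wins from $v$ when she knows that the number of
opponents lies in~$K$.

An arena is therefore a description of an antichain, and one may ask how good a
description it is.
\begin{description}
\item[Q1] Which antichains are winning regions of arenas with few edges?
\item[Q2] How many edges does it cost to make an arena deterministic while
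keeping its antichain?
\end{description}

\paragraph{Contributions.}
The fixed-point equations that define $\Win(v)$ contain no negation, which
suggests that arenas share the weaknesses of monotone circuits. They do not.
Over a set of $n$ numbers, arenas are polynomially equivalent to circuits that
may use negation freely and may evaluate a gate on the intersection of the input
with a fixed set (Theorem~\ref{thm:circuits}). In particular, a non-empty
downward-closed family with an ordinary circuit of $s$ gates is the winning
region of an acyclic arena with $O(ns+n^2)$ edges, whose only non-trivial
constraints are ``$=k$'' and ``$\neq k$''. One may also add to every knowledge
set a fixed set of polynomially many \emph{spare} numbers. Polynomial-size
arenas then describe exactly the non-empty downward-closed families in
$\PSPACE/\poly$, and deterministic ones exactly those in $\NP/\poly$
(Theorem~\ref{thm:spare}).

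Our main result concerns Q2. Determinizing an acyclic arena with $m$ edges
costs $2^{\Theta(m)}$ edges in the worst case (Proposition~\ref{prop:upper} and
Theorem~\ref{thm:main}). The lower bound is unconditional, and the deterministic
arena may have cycles and arbitrary constraints. For any constant $c$ fixed
before the hard arenas are chosen, it may also use $m^c$ spare numbers. The
bound holds as well for the family of satisfiable subsets of a list of
$m^{O(1)}$ equations over $\mathbb{F}_2$. It is thus not explained by the gap
between $\NP$ and $\PSPACE$: deterministic arenas already fail on a family that
Gaussian elimination recognizes. For input arenas with cycles, our upper bound
is only $2^{O(m^2)}$.

\paragraph{Related work.}
Deterministic arenas are close to the color-restricted adversary games of Asta
and Avni~\cite{AA26}, which also jump from $\NP$ to $\PSPACE$ when a color may
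label several outgoing edges. They are also close to multi-environment Markov
decision processes~\cite{RS14,VJJ23}. These works bound the complexity of
deciding the winner and the memory of strategies. To our knowledge, the size of
an arena with a prescribed family of winning knowledge sets has not been
studied. Pauly~\cite{Pau18} and Pudl\'ak~\cite{Pud19} do treat games as
descriptions of monotone functions. There, the input specifies which outcomes
are winning, whereas here it is a knowledge set that shrinks during the play.

Our answer to Q1 combines two known ideas. The first is Berkowitz's elimination
of negation on inputs of a fixed weight~\cite{Ber82}. The second is to quantify
over a set comparable with the input, as Grigni and Sipser~\cite{GS92} do to
capture the monotone parts of $\NP$ and $\PSPACE$ by positive machines (see also
Skapinakis~\cite{Ska26}). Their machines write that set on a work tape; we keep
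it in Eve's knowledge. Gates that substitute constants for variables have been
studied in monotone algebraic complexity by Chatterjee, Gajjar and
Tengse~\cite{CGT23}.

For Q2 we use Tseitin formulas composed with the index gadget, in the manner of
Raz and McKenzie~\cite{RM99}. Their hardness for monotone circuits is due to
Garg, G\"o\"os, Kamath and Sokolov~\cite{GGKS20}, and their reading as linear
systems to G\"o\"os, Kamath, Robere and Sokolov~\cite{GKRS19}. Monotone lower
bounds do not apply to deterministic arenas as such, since these arenas can
describe $\NP$-complete families. The new step is to turn only the
\emph{beginning} of Eve's strategies into a monotone circuit, and to show that
the rest of the arena cannot repair the errors of that circuit.

\section{Concurrent Parameterized Games}

We use the model and notation of~\cite{BBM19,BBS26}.

\begin{definition}[Arena]
An \emph{arena} is a triple $\arena=(V,\Sigma,\Delta)$ made of finite sets $V$
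of vertices and $\Sigma$ of actions, and a map
$\Delta:V\times\Sigma\times\Np\to\Pow(V)$. It comes with a \emph{target}
$t\in V$. Let $\nabla(v,a,w)=\{k\mid w\in\Delta(v,a,k)\}$. If this set is
non-empty, then $(v,a,w)$ is an \emph{edge} with \emph{constraint}
$\nabla(v,a,w)$, and $a$ belongs to the set $\En(v)$ of actions enabled at $v$.
For $a\in\En(v)$, the sets $\nabla(v,a,w)$, $w\in V$, must cover $\Np$. The
arena is \emph{deterministic} if these sets are always pairwise disjoint, and
\emph{acyclic} if its edges form no cycle.
\end{definition}

We measure an arena by its number of edges. A \emph{sink} is a vertex other than
$t$ with no enabled action. Once an initial vertex is fixed, we discard the
unreachable vertices other than $t$, so an arena with $m$ edges has at most
$m+2$ vertices. Unless stated otherwise, constraints are arbitrary sets. Those
that we construct are finite, cofinite, or Boolean combinations of given
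constraints, so our constructions stay within finite unions of intervals.

\paragraph{Winning knowledge sets.}
A \emph{position} is a pair $(v,K)$ with $K\subseteq\Np$. Eve picks
$a\in\En(v)$, her adversary Adam picks an edge $(v,a,w)$, and the next position
is $(w,K\cap\nabla(v,a,w))$. Put $\Win^0(t)=\Pow(\Np)$, put
$\Win^0(v)=\{\emptyset\}$ for $v\ne t$, and let
\begin{equation}\label{eq:fix}
\Win^{i+1}(v)=\Win^i(v)\cup\{K\mid \exists a\in\En(v)\ \forall w\in V:\
K\cap\nabla(v,a,w)\in\Win^i(w)\}.
\end{equation}
The family $\Win(v)=\bigcup_i\Win^i(v)$ is downward-closed. By~\cite{BBS26}, its
non-empty members are the knowledge sets with which Eve wins from $v$, and its
maximal members form the part of the antichain $\mathsf{W}^\infty$ located at
$v$. We identify that antichain with $\Win(v)$.

The \emph{rank} of a winning position $(v,K)$ is the least $i$ with
$K\in\Win^i(v)$. At each position of positive rank, choose an action whose
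successors all have smaller rank. Unfolding these choices gives a finite
\emph{winning tree} whose leaves have rank $0$. No branch repeats a position,
and knowledge only shrinks along a branch. Hence, for finite $K$, the depth of
the tree and the rank of $(v,K)$ are at most $|V|\,|K|$. In a deterministic
arena, the children of a position partition its knowledge set.

\begin{definition}[Realization]
Let $U\subseteq\Np$ be finite and $\F\subseteq\Pow(U)$. An arena
\emph{realizes} $\F$ if $\Win(v)\cap\Pow(U)=\F$ for some vertex $v$. More
generally, for a finite set $Z$ disjoint from $U$, it realizes $\F$ \emph{with
spare numbers} $Z$ if $\F=\{K\subseteq U\mid K\cup Z\in\Win(v)\}$ for some
vertex $v$. Spare numbers are allowed only when we say so.
\end{definition}

Every non-empty downward-closed $\F$ is realized by a deterministic arena: for
each maximal $K\in\F$, take an action that sends $K$ to $t$ and all other
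numbers to a sink. The issue is therefore one of size.

\begin{example}
Number the pairs $(i,j)\in\{1,\dots,h\}^2$, so that a set $K$ of pairs is both a
knowledge set and a bipartite graph. For $i=1,\dots,h$, let Adam choose some
$j_i$, through an edge whose constraint excludes the pairs $(i,j)$ with
$j\neq j_i$. Eve then names some $j$. The pairs $(i,j)$ go to a sink and all
other numbers go to $t$. Adam wins if and only if he can choose pairs of $K$
that cover every $j$. This arena has $O(h^2)$ edges and realizes the family of
graphs with no perfect matching.
\end{example}

\section{Antichains of small arenas}\label{sec:circuits}

We first introduce the circuits with which arenas will be compared. We then show
that negation can be removed from them, and finally consider spare numbers.

\subsection{Circuits with restrictions}

We write $[\,\cdot\,]$ for the truth value of a condition, and identify a
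Boolean function of $K\subseteq U$ with the family of sets that it accepts.

\begin{definition}
A \emph{circuit with restrictions} over $U$ has constants, inputs $[k\in K]$ and
$[k\notin K]$ for $k\in U$, negation gates, binary $\wedge$ and $\vee$ gates,
and \emph{restriction gates}. A restriction gate is given by an earlier gate $h$
and a set $S\subseteq U$, and computes $K\mapsto h(K\cap S)$. The circuit is
\emph{ordinary} if it has no restriction gate. It is \emph{decreasing} if it has
no negation gate and no input $[k\in K]$.
\end{definition}

\begin{lemma}\label{lem:decreasing}
If a decreasing circuit with $s$ gates computes a non-empty family, then an
acyclic arena with at most $2s$ edges realizes that family.
\end{lemma}
\begin{proof}
Every gate computes a downward-closed family, so a gate that rejects $\emptyset$
is constantly false. Delete these gates. The output survives. A surviving
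$\wedge$ or restriction gate keeps all its arguments, and a surviving $\vee$
gate keeps at least one.

Take one vertex per gate, a target and a sink. The constant true sends $\Np$ to
$t$. The input $[k\notin K]$ sends $k$ to the sink and all other numbers to $t$.
An $\vee$ gate has one action per argument, leading to it with constraint $\Np$.
An $\wedge$ gate has a single action, leading to both arguments with constraint
$\Np$. The gate $h(K\cap S)$ sends $U\setminus S$ to $t$ and all other numbers
to $h$. By induction and~\eqref{eq:fix}, each gate $g$ computes
$\Win(g)\cap\Pow(U)$.
\end{proof}

\subsection{Eliminating negation}

The \emph{interior} $\G^\circ$ of a family $\G\subseteq\Pow(U)$ consists of the
sets all of whose subsets are in $\G$. It is the largest downward-closed
subfamily of $\G$.

\begin{theorem}\label{thm:circuits}
Let $|U|=n\geq1$.
\begin{enumerate}
\item A family realized by an arena with $m\ge1$ edges has a circuit with
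restrictions of size $O(nm^2)$.
\item If $\emptyset\in\G$ and $\G$ has a circuit with restrictions of size $s$,
then $\G^\circ$ is realized by an acyclic arena with $O(n^2s)$ edges.
\item If moreover that circuit is ordinary, then $O(ns+n^2)$ edges suffice, with
constraints of the forms $\Np$, $\{k\}$ and $\Np\setminus\{k\}$ only.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, compute $[K=\emptyset]$ with $O(n)$ gates and
unroll~\eqref{eq:fix} for $|V|\,n$ rounds. Each round takes $O(m)$ gates.

For the other two, we build a decreasing circuit for $\G^\circ$ and apply
Lemma~\ref{lem:decreasing}. Let $U=\{k_1,\dots,k_n\}$. The functions
$\theta_{j,i}(K)=[\,|K\cap\{k_1,\dots,k_j\}|\le i\,]$ are constant when $j=0$ or
$i=-1$, and satisfy
\[
\theta_{j,i}=\theta_{j-1,i-1}\vee([k_j\notin K]\wedge\theta_{j-1,i}).
\]
So all the thresholds $\theta_i(K)=[\,|K|\le i\,]$, for $-1\le i\le n$, take
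$O(n^2)$ gates in total.

For each gate $g$ of the given circuit, each $b\in\{0,1\}$ and each
$0\le w\le n$, we construct a gate $g^b_w$ of the decreasing circuit such that
\begin{equation}\label{eq:slice}
g^b_w(K)=[g(K)=b]\qquad\text{whenever } |K|=w.
\end{equation}
Constants are immediate. For $g=[k\in K]$, take $g^0_w=[k\notin K]$ and
$g^1_w(K)=\theta_{w-1}(K\setminus\{k\})$, as in~\cite{Ber82}. Negation, and the
input $[k\notin K]$, are handled by exchanging the two values of $b$. The gates
$\wedge$ and $\vee$ are handled by De Morgan's laws. For $g(K)=h(K\cap S)$, take
\[
g^b_w(K)=\bigvee_{i=0}^{w}\ \theta_i(K\cap S)\wedge\theta_{w-i}(K\setminus S)
\wedge h^b_i(K\cap S).
\]
When $|K|=w$, both thresholds hold exactly for $i=|K\cap S|$, which
gives~\eqref{eq:slice}. A restriction gate costs $O(n^2)$ new gates, and any
other gate costs $O(n)$.

The weight of $K$ is not known, so we let Adam select a subset and count its
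elements. With $o$ the output gate, define
\begin{align*}
f_{n,w}(K)&=\theta_{w-1}(K)\vee o^1_w(K) &&(0\le w\le n),\\
f_{j-1,w}(K)&=f_{j,w+1}(K)\wedge f_{j,w}(K\setminus\{k_j\}) &&(0\le w<j\le n).
\end{align*}
This takes $O(n^2)$ gates, and unfolding gives
$f_{0,0}(K)=\bigwedge_{S\subseteq U}f_{n,|S|}(K\cap S)$. If $S\not\subseteq K$,
then $|K\cap S|<|S|$ and the term is true. If $S\subseteq K$, the term equals
$[S\in\G]$ by~\eqref{eq:slice}. Thus $f_{0,0}$ computes $\G^\circ$. When the
given circuit is ordinary, we only restrict to sets $U\setminus\{k\}$, which
yields the stated constraints.
\end{proof}

Arenas implement the join and the meet of two antichains by a choice of Eve and
a choice of Adam. The lattice of antichains over $U$ also has an implication,
which is not monotone in its first argument. Arenas implement it too.

\begin{corollary}
If $\F,\F'\subseteq\Pow(U)$ are realized with at most $m\geq1$ edges each, then
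the largest downward-closed $\Hf\subseteq\Pow(U)$ with $\Hf\cap\F\subseteq\F'$
is realized with $O(n^3m^2)$ edges.
\end{corollary}
\begin{proof}
This family is the interior of $(\Pow(U)\setminus\F)\cup\F'$. Apply the first
two items of Theorem~\ref{thm:circuits}.
\end{proof}

\subsection{Spare numbers}

With spare numbers, the answer can be given in terms of standard classes. We
view a sequence of families as a language of characteristic vectors. Recall that
$\PSPACE/\poly$ consists of the languages defined by polynomial-size quantified
Boolean circuits, and $\NP/\poly$ of those defined by polynomial-size
existentially quantified CNF formulas.

\begin{theorem}\label{thm:spare}
For $n\geq 1$, let $\F_n$ be a non-empty downward-closed family over
$U=\{1,\dots,n\}$. The $\F_n$ are realized with polynomially many edges and
spare numbers if and only if $(\F_n)\in\PSPACE/\poly$. They are so realized by
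deterministic arenas if and only if $(\F_n)\in\NP/\poly$.
\end{theorem}
\begin{proof}
Given the arenas, take as advice their restrictions to $U\cup Z$. The circuit of
Theorem~\ref{thm:circuits}(1) over $U\cup Z$ can be evaluated depth-first in
polynomial space. In the deterministic case, a winning tree has polynomial depth
and at most $|U\cup Z|$ non-empty positions at each depth. It is thus a
certificate of polynomial size.

Conversely, let $\F_n$ be defined by $Q_1z_1\cdots Q_rz_r\,C(K,z)$ with $r\ge1$.
Regard $Z=\{z_1,\dots,z_r\}$ as a set of fresh numbers. For
$K'\subseteq U\cup Z$, let $g_r(K')$ evaluate $C$ on $K'\cap U$ and the bits
$[z_i\in K']$. Let $g_{i-1}(K')$ be the disjunction or the conjunction of
$g_i(K')$ and $g_i(K'\setminus\{z_i\})$, according to $Q_i$. Then
$g_0(K\cup Z)=[K\in\F_n]$. The family
$\G=\{K'\mid Z\not\subseteq K'\text{ or }g_0(K')\}$ contains $\emptyset$. As
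$\F_n$ is downward-closed, $K\cup Z\in\G^\circ$ if and only if $K\in\F_n$. We
conclude by Theorem~\ref{thm:circuits}(2).

Finally, let $\F_n$ be defined by a CNF with free variables $y_k$, $k\in U$, and
existential variables. We extend the usual reduction from satisfiability
(cf.~\cite{BBM19,AA26}). The spare numbers are the clauses. Along a chain of
vertices ending in a sink, Eve gives a value to each variable in turn. The
clauses satisfied by that value go to $t$. If the variable is $y_k$, then $k$
goes to $t$ for the value $1$ and to the sink for the value $0$. All other
numbers continue along the chain. Eve wins with $K\cup Z$ exactly when some
superset of $K$ is in $\F_n$, that is, when $K\in\F_n$.
\end{proof}

\section{Antichains of deterministic arenas}

We begin with an upper bound for determinization. We then recall the results on
which the lower bound rests, define the hard families, and prove that
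deterministic arenas realizing them are large.

\subsection{An upper bound}

\begin{proposition}\label{prop:upper}
For every vertex $v$ of an arena with $m$ edges, there is a deterministic arena
with $2^{O(m^2)}$ edges and a vertex $v'$ such that $\Win(v')=\Win(v)$. If the
given arena is acyclic, $2^{O(m)}$ edges suffice.
\end{proposition}
\begin{proof}
For a path $\rho$ from $v$ to $u$, let $S_\rho$ be the intersection of its
constraints. Call $\rho$ \emph{repetitive} if a proper prefix of $\rho$ ends in
$u$ and uses the same set of edges. If $u=t$, let $\varphi_\rho$ be true. If
$u\neq t$ and $\rho$ is repetitive, let $\varphi_\rho=[K\cap S_\rho=\emptyset]$.
Otherwise let
\[
\varphi_\rho=[K\cap S_\rho=\emptyset]\vee\bigvee_{a\in\En(u)}\
\bigwedge_{\text{edges }(u,a,w)}\varphi_{\rho\cdot(u,a,w)}.
\]
An acyclic arena has at most $2^m$ paths from $v$. In general, cut a path with
no repetitive prefix just before the first occurrence of each edge. Each of the
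at most $m$ pieces is an edge followed by a simple path, so there are at most
$(m2^m+1)^m$ such paths. The formula $\varphi$ of the empty path is therefore
finite and has the announced size.

By induction, $\varphi_\rho$ implies $K\cap S_\rho\in\Win(u)$. Conversely, a
winning tree from $(v,K)$ witnesses $\varphi$, because a repetitive path would
repeat a position. So $\varphi$ defines $\Win(v)$.

Given such a formula $\psi$ and a vertex $w$, we build a vertex whose winning
sets are the members of $\Win(w)$ that satisfy $\psi$. For $\psi$ true, take
$w$. A test $[K\cap S=\emptyset]$ sends $S$ to a sink and all other numbers to
$w$. Conjunction is sequential composition, and disjunction is a choice of
action. This is deterministic and takes $O(|\psi|)$ edges. Apply it to $\varphi$
and $t$.
\end{proof}

\subsection{A summary of the tools}

\paragraph{Shattering.}
A set $A\subseteq\{0,1\}^X$ \emph{shatters} $I\subseteq X$ if every element of
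$\{0,1\}^I$ extends to an element of $A$. Subsets of a shattered set are
shattered.

\begin{theorem}[Pajor~\cite{Paj85}]\label{thm:pajor}
For finite $X$, every $A\subseteq\{0,1\}^X$ shatters at least $|A|$ subsets
of~$X$.
\end{theorem}

\paragraph{Tseitin formulas.}
To avoid confusion with arenas, we say that undirected graphs have \emph{nodes}
and \emph{links}. Give each node of a connected graph a charge in
$\mathbb{F}_2$. The \emph{Tseitin formula} has one variable per link and states,
in CNF, that the variables around each node sum to its charge. It is satisfiable
if and only if the charges sum to $0$. We write $w(\varphi)$ for the least width
of a resolution refutation of $\varphi$.

\begin{theorem}[Ben-Sasson and Wigderson~\cite{BW01}]\label{thm:bw}
Let $\varphi$ be an unsatisfiable Tseitin formula on a connected graph. Suppose
that at least $b$ links cross every partition of the nodes into two parts that
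each contain at least a third of the nodes. Then $w(\varphi)\ge b$.
\end{theorem}

\paragraph{Lifting.}
Consider a search problem on pairs $(\pi,y)$. A \emph{rectangle-dag} for it is a
rooted acyclic graph of out-degree at most two, whose nodes are labeled by
product sets of pairs. The root is labeled by all pairs, the label of an inner
node is covered by those of its children, and the pairs in the label of a leaf
have a common solution.

\begin{theorem}[Garg, G\"o\"os, Kamath and Sokolov~\cite{GGKS20}]\label{thm:ggks}
There is an integer $\gamma\geq1$ with the following property. Let $\varphi$ be
an unsatisfiable CNF with $h$ variables, and let $q=h^\gamma$. Given
$\pi\in\{1,\dots,q\}^h$ and $y\in(\{0,1\}^q)^h$, consider the problem of finding
a clause of $\varphi$ falsified by $(y_1(\pi_1),\dots,y_h(\pi_h))$. Every
rectangle-dag for this problem has size $h^{\Omega(w(\varphi))}$.
\end{theorem}

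A \emph{monotone circuit} uses only constants, inputs $[k\in K]$, and binary
$\wedge$ and $\vee$ gates.

\subsection{Linear equations as numbers of opponents}

Fix an integer $c\geq0$, which will control the number of spare numbers. Hidden
constants may depend on $c$. Let $G=(P,L)$ be a simple $3$-regular $3$-connected
graph with $\ell$ links, in which at least $\varepsilon|P'|$ links leave every
set $P'$ of at most half of the nodes. For some absolute $\varepsilon>0$, random
$3$-regular graphs have these properties with probability tending to
one~\cite{Wor81,Bol88}. Throughout, $\ell$ is large enough in terms of $c$. Fix
charges $\tau:P\to\mathbb{F}_2$ of sum $1$. Let
\[
D=\ell^{4c+2},\qquad N=\text{the least power of two that is at least }
D^{\gamma+19}.
\]

Each link $\lambda$ gets a \emph{block} of $N$ variables $(\lambda,i)$,
$0\le i<N$. Let $X$ be the set of all these variables. An \emph{equation at} a
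node $p$ picks one variable in the block of each of the three links at $p$, and
states that their sum is $\tau(p)$. Let $U$ be the set of all equations, which
we identify with $\{1,\dots,|U|\}$. We have $|U|=|P|N^3=\ell^{O(1)}$, so
$2|U|\le2^\ell$.

Two kinds of knowledge sets matter.
\begin{itemize}
\item For an assignment $x\in\{0,1\}^X$, let $K_x$ be the set of equations that
$x$ satisfies.
\item For a \emph{selection} $\pi:L\to\{0,\dots,N-1\}$, let $M_\pi$ be the set
of the $|P|$ equations, one at each node, on the variables
$(\lambda,\pi(\lambda))$.
\end{itemize}
The equations of $M_\pi$ sum to $0=1$, so every $x$ violates an odd number of
them. As $|P|$ is even, $x$ also satisfies one of them. Each equation lies in
$M_\pi$ for a fraction $N^{-3}$ of the selections, hence
\begin{equation}\label{eq:large}
|K_x|\ge N^3\qquad\text{for all }x.
\end{equation}
Our two families are
\[
\Sat=\{K\subseteq U\mid\exists x: K\subseteq K_x\}\quad\subseteq\quad
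\Free=\{K\subseteq U\mid\forall\pi: M_\pi\not\subseteq K\}.
\]

\begin{lemma}\label{lem:small}
An acyclic arena with $m=4\ell\log_2N+2|P|=\Theta(\ell\log\ell)$ edges realizes
$\Free$.
\end{lemma}
\begin{proof}
Adam chooses $\pi$ bit by bit. For each link $\lambda$ and bit position $j$
there is a vertex with one action and two successors, indexed by $b\in\{0,1\}$.
The constraint of the edge to successor $b$ excludes the equations containing a
variable $(\lambda,i)$ such that the $j$-th bit of $i$ is not $b$. These two
constraints cover $\Np$. Both successors lead to the next stage with constraint
$\Np$. After the last stage, a knowledge set $K\subseteq U$ has become
$K\cap M_\pi$.

Eve then names a node $p$. The equations at $p$ go to a sink and all other
numbers go to $t$. She has a winning choice if and only if
$M_\pi\not\subseteq K$.
\end{proof}

\subsection{Dense sets of assignments}

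A set $A\subseteq\{0,1\}^X$ is \emph{$d$-dense} if $|A|\ge2^{|X|-d}$. An
equation is \emph{frozen} on $A$ if one of its two truth values is taken by
fewer than $2^{-\ell}|A|$ members of $A$. An equation that is not frozen on a
$d$-dense set divides it into two $(d+\ell)$-dense sets.

\begin{lemma}\label{lem:frozen}
At most $(3d+3)^3$ equations are frozen on a $d$-dense set $A$.
\end{lemma}
\begin{proof}
As $2|U|\le2^\ell$, at least half of $A$ gives every frozen equation its more
frequent value. These assignments lie in an affine subspace whose codimension is
the rank of the left-hand sides of the frozen equations. That rank is thus at
most $d+1$. A basis chosen among these left-hand sides contains at most $3d+3$
variables, and every frozen equation uses only those. An equation is determined
by its three variables.
\end{proof}

This is where parity matters. With clauses instead of equations, fixing one
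variable would freeze many clauses. Indeed, the satisfiable subsets of a list of
clauses are realized by a small deterministic arena, as in the proof of
Theorem~\ref{thm:spare}.

\begin{lemma}\label{lem:shatter}
Given at most three $D^{18}$-dense sets and a set $X_0$ of at most $D^{18}$
variables, there is $I\subseteq X\setminus X_0$ that is shattered by each of the
dense sets and has at least $\ell^\gamma$ variables in every block.
\end{lemma}
\begin{proof}
Let $h=10D^{18}$. Let $J$ contain each variable independently with probability
$1-2^{-1/h}\ge1/(2h)$. The union of $h$ independent copies of $J$ is a uniform
subset of $X$. By Theorem~\ref{thm:pajor}, a $D^{18}$-dense set $A$ shatters
this union with probability at least $2^{-D^{18}}$, and it then shatters every
copy. Hence $A$ shatters $J$ with probability at least $2^{-1/10}>0.9$.

In each block, the expected size of $J\setminus X_0$ is at least
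$(N-D^{18})/(20D^{18})\ge2\ell^\gamma$. By Chernoff's bound, some block receives
fewer than $\ell^\gamma$ such variables with probability at most
$\ell\exp(-\ell/4)<0.1$. So $I=J\setminus X_0$ works with positive probability.
\end{proof}

We shall need the hardness of Tseitin formulas after fixing one or two
equations.

\begin{definition}[Frame]
A \emph{frame} consists of:
\begin{itemize}
\item a set $Q$ of at most two nodes, not adjacent to each other;
\item an equation $e_p$ at each $p\in Q$, called a \emph{pin};
\item a set $I$ made of exactly $|L'|^\gamma$ variables from the block of each
link in $L'$, where $L'$ is the set of links of $G-Q$.
\end{itemize}
A selection $\pi$ is \emph{admissible} if $M_\pi$ contains the pins and
$(\lambda,\pi(\lambda))\in I$ for all $\lambda\in L'$.
\end{definition}

The pins determine an admissible $\pi$ outside $L'$, and its values on $L'$ can
be chosen independently. Every node outside $Q$ has a link in $L'$. Therefore,
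for admissible $\pi$,
\begin{equation}\label{eq:touch}
\text{every equation of $M_\pi$ other than a pin contains a variable of $I$.}
\end{equation}

\begin{lemma}\label{lem:frame}
Fix a frame. Let $A$ shatter $I$, and assume that all members of $A$ agree on
the variables of the pins.
\begin{enumerate}
\item If they violate exactly one pin $e$, then for every admissible $\pi$ there
is $x\in A$ with $M_\pi\setminus\{e\}\subseteq K_x$.
\item If they violate no pin, then a monotone circuit that accepts $M_\pi$ for
all admissible $\pi$ and rejects $K_x$ for all $x\in A$ has size
$\ell^{\Omega(\ell)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitute the common values of the pinned variables into the equations of
$M_\pi$ at the nodes outside $Q$. The result is a Tseitin formula $\varphi$ on
the connected graph $G-Q$, applied to the variables $(\lambda,\pi(\lambda))$,
$\lambda\in L'$. The formula $\varphi$ does not depend on the admissible $\pi$.
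Its charges sum to $1$ plus the number of violated pins. In the first case,
$\varphi$ is thus satisfiable, and shattering provides $x$.

In the second case, $\varphi$ is unsatisfiable. At most six links touch $Q$, so
Theorem~\ref{thm:bw} gives
$w(\varphi)\ge\varepsilon(|P|-2)/3-6=\Omega(\ell)$. For each $y\in\{0,1\}^I$,
choose an extension $x(y)\in A$. Following the usual Karchmer--Wigderson
translation (see~\cite{GGKS20}), label each gate $g$ by
\[
\{\pi\text{ admissible}\mid g(M_\pi)=1\}\times\{y\mid g(K_{x(y)})=0\}.
\]
The output is labeled by all pairs, and constants by the empty set. The label of
an $\wedge$ or $\vee$ gate is covered by those of its arguments. For a pair in
the label of an input $[e\in K]$, the equation $e$ lies in $M_\pi$ and is
violated by $x(y)$. It is not a pin, so its node is outside $Q$. Split this
label according to the values of $y$ on the at most three variables of $e$ in
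$I$. On each part, one fixed clause of $\varphi$ is falsified.

We obtain a rectangle-dag for the problem of Theorem~\ref{thm:ggks}, with
$h=|L'|\ge\ell-6$, that is at most $15$ times larger than the circuit.
\end{proof}

\subsection{The lower bound}

We follow Eve's strategy for $K_x$ only while she has ruled out few equations of
$K_x$. This initial part of the play can be checked by a monotone circuit. The
vertex where it ends is shared by many assignments $x$, and we show that this
forces it to accept what remains of many sets $M_\pi$. The initial part must
then reject these sets on its own.

\begin{proposition}\label{prop:lower}
Let $v_0$ be a vertex of a deterministic arena with $s$ edges. Assume that
$M_\pi\notin\Win(v_0)$ for every $\pi$, and that $\{x\mid K_x\in\Win(v_0)\}$ is
$D$-dense. Then $s\ge\ell^{\Omega(\ell)}$.
\end{proposition}
\begin{proof}
The assumptions force $s\geq1$. Since $D\ge\ell^2$, we may suppose that
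$2s+1\le2^D$. Put $r=D^4$ and $R=D^{17}$. Call an edge \emph{wide} if at most
$R$ equations lie outside its constraint. We shall use that $U$ has at most
$2^{\ell i}$ subsets of size at most $i$.

\medskip\noindent\emph{Step 1: the beginning of a strategy.}
For each $x$ with $K_x\in\Win(v_0)$, fix a winning tree from $(v_0,K_x)$ and
walk down from its root. At a position $(u,K)$, use the first rule that applies.
\begin{enumerate}
\item If $|K_x\setminus K|>r$, stop with type $(\text{slow},u)$.
\item If $u=t$, stop with type $(\text{split},t)$.
\item Otherwise $K\ne\emptyset$ by~\eqref{eq:large}, so the tree plays an action
$a$. If some edge $(u,a,w)$ is wide, follow it. If none is, stop with type
$(\text{split},u,a)$.
\end{enumerate}
Let $T_x\subseteq K_x$ be the set of equations lost during the walk. We have
$r<|T_x|\le r+R$ for a slow type, and $|T_x|\le r$ for a split type. There are
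at most $2s+1$ types, so some $2D$-dense set $A_0$ of assignments shares one
type. With $v$ the vertex of that type,
\begin{equation}\label{eq:end}
K_x\setminus T_x\in\Win(v)\qquad\text{for all }x\in A_0.
\end{equation}

\medskip\noindent\emph{Step 2: choosing a frame.}
We choose pins $(e_p)_{p\in Q}$, sets of equations $T$ and $T'$, and subsets $A$
and $(A_p)_{p\in Q}$ of $A_0$, such that:
\begin{itemize}
\item every $x\in A$ satisfies all pins and has $T_x=T$;
\item every $x\in A_p$ violates $e_p$ and no other pin, and has $T_x=T'$.
\end{itemize}

\emph{Slow type.} Let $T$ be the most frequent value of $T_x$ on $A_0$, and let
$A=\{x\in A_0\mid T_x=T\}$. By Lemma~\ref{lem:frozen}, at most $(6D+3)^3\le r$
equations are frozen on $A_0$. So some $e\in T$ is not. Let $p$ be its node, and
put $Q=\{p\}$ and $e_p=e$. Members of $A$ satisfy $e$, as $T_x\subseteq K_x$.
Among the members of $A_0$ that violate $e$, let $T'$ be the most frequent value
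of $T_x$, and let $A_p$ consist of those with that value.

\emph{Split type.} Let $T=T'$ be the most frequent value of $T_x$ on $A_0$. The
set $A_1=\{x\in A_0\mid T_x=T\}$ is $(2D+\ell r)$-dense. If $v=t$, let
$\Hf=\Pow(U)$. For the type $(\text{split},v,a)$, let
\[
\Hf=\{K\subseteq U\mid\forall w:\ K\cap\nabla(v,a,w)\in\Win(w)\}.
\]
In both cases, $\Hf$ is downward-closed, is included in $\Win(v)$, and contains
$K_x\setminus T$ for all $x\in A_1$. We claim that there is $S\subseteq U$ with
$|S|>R$ and $|U\setminus S|>R$ such that, for all $K\subseteq U$,
\begin{equation}\label{eq:glue}
K\cap S\in\Hf\ \text{ and }\ K\setminus S\in\Hf\quad\Longrightarrow\quad K\in\Hf.
\end{equation}
Note that $|U|>3R$. If $v=t$, any $S$ of suitable size works. Otherwise, by
determinism, the cells $U\cap\nabla(v,a,w)$ partition $U$, and every union of
cells satisfies~\eqref{eq:glue}. If some cell has more than $R$ elements, take
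it; its complement is large because its edge is not wide. If no cell does, add
cells until their union first exceeds $R$ elements. It then has at most $2R$.

Call a node \emph{rich} for a set if more than $D^{16}$ equations at that node
lie in the set. As $|P|\le D$, some node is rich for $S$ and some node is rich
for $U\setminus S$. Take a further node, distinct from and not adjacent to both.
It is rich for $S$ or for $U\setminus S$, because $N^3>2D^{16}$. We thus find
distinct non-adjacent nodes $p$ and $p'$ with $p$ rich for $S$ and $p'$ rich for
$U\setminus S$. Put $Q=\{p,p'\}$.

By Lemma~\ref{lem:frozen}, at most $D^{16}/2$ equations are frozen on a
$D^5$-dense set, and we have $2D+\ell r+\ell\le D^5$. So we can pick an equation
$e_p\in S$ at $p$ that is not frozen on $A_1$. It divides $A_1$ into two
$D^5$-dense parts. Next we can pick an equation $e_{p'}\notin S$ at $p'$ that is
frozen on neither part. The two pins divide $A_1$ into four parts, three of
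which are the required $A$, $A_p$ and $A_{p'}$.

\emph{Both types.} Shrink each of the sets $A$ and $(A_p)_{p\in Q}$ by a factor
of at most $2^6$, so that its members agree on the variables of the pins. These
sets remain $D^{18}$-dense, since
\[
2D+2\ell+\ell(r+R)+6\le D^{18}.
\]
Apply Lemma~\ref{lem:shatter} to them, with $X_0$ the set of the at most
$6(r+R)\le D^{18}$ variables occurring in $T\cup T'$. After discarding surplus
variables, we obtain a frame whose set $I$ avoids $X_0$ and is shattered by $A$
and by each $A_p$.

By~\eqref{eq:touch}, for admissible $\pi$, the set $M_\pi$ meets $T\cup T'$ only
in pins. No pin is in $T'$, because the members of $A_p$ satisfy $T'$ and
violate $e_p$. Hence
\begin{equation}\label{eq:B}
M_\pi\cap T'=\emptyset\qquad\text{and}\qquad M_\pi\cap T=B,
\end{equation}
where $B=\{e\}$ for the slow type and $B=\emptyset$ for the split type.

\medskip\noindent\emph{Step 3: the vertex $v$ accepts too much.}
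We show that
\begin{equation}\label{eq:accept}
M_\pi\setminus T\in\Win(v)\qquad\text{for every admissible }\pi.
\end{equation}
By Lemma~\ref{lem:frame}(1) and~\eqref{eq:B}, for each $p\in Q$ there is
$x\in A_p$ with $M_\pi\setminus\{e_p\}\subseteq K_x\setminus T_x$. For the slow
type, $M_\pi\setminus T=M_\pi\setminus\{e_p\}$, and~\eqref{eq:end} concludes.
For the split type, we get that $M_\pi\setminus\{e_{p'}\}$ and
$M_\pi\setminus\{e_p\}$ are in $\Hf$. They include $M_\pi\cap S$ and
$M_\pi\setminus S$, respectively. So $M_\pi\in\Hf\subseteq\Win(v)$
by~\eqref{eq:glue}.

\medskip\noindent\emph{Step 4: a monotone circuit for the walks.}
Consider the directed graph on the pairs $(u,C)$ with $u\in V$ and
$C\subseteq B$, defined as follows. An edge $(u,a,u')$ of the arena gives an arc
from $(u,C)$ to $(u',C\cap\nabla(u,a,u'))$, provided that
\begin{equation}\label{eq:side}
C\cap\nabla(u,a,w)\in\Win(w)\qquad\text{for all }w\ne u'.
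\end{equation}
This arc is \emph{open} for $K\subseteq U$ if
$K\setminus T\subseteq\nabla(u,a,u')$. Say that $K$ \emph{passes} if some path
of arcs open for $K$ leads from $(v_0,B)$ to $(v,\emptyset)$.

For $x\in A$, the set $K_x$ passes. Indeed, map each position $(u,K)$ of the
walk of $x$ to $(u,K\cap B)$. As $B\subseteq T\subseteq K_x$, the image runs
from $(v_0,B)$ to $(v,\emptyset)$. Condition~\eqref{eq:side} holds because all
positions of a winning tree are winning and each $\Win(w)$ is downward-closed.
The arcs are open because $K_x\setminus T$ survives the whole walk.

For admissible $\pi$, the set $M_\pi$ does not pass. Suppose that it does. We
show, backwards along the path, that $(M_\pi\setminus T)\cup C\in\Win(u)$ at
each pair $(u,C)$. At $(v,\emptyset)$ this is~\eqref{eq:accept}. Take an open
arc from $(u,C)$ to $(u',C')$ given by an action $a$. The intersection of
$(M_\pi\setminus T)\cup C$ with $\nabla(u,a,u')$ is $(M_\pi\setminus T)\cup C'$,
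which is in $\Win(u')$ by induction. For $w\ne u'$, determinism makes
$\nabla(u,a,w)$ disjoint from $M_\pi\setminus T$. The intersection with
$\nabla(u,a,w)$ is therefore $C\cap\nabla(u,a,w)$, which is in $\Win(w)$
by~\eqref{eq:side}. This completes the induction. At $(v_0,B)$ we obtain
$M_\pi\in\Win(v_0)$ by~\eqref{eq:B}, a contradiction.

Finally, ``$K$ does not pass'' has a small monotone circuit. An arc is closed
exactly when $K$ contains an element of $U\setminus(T\cup\nabla(u,a,u'))$, which
is a disjunction of inputs. A pair is unreachable within $i+1$ steps exactly
when it is unreachable within $i$ steps and each incoming arc is closed or has a
tail unreachable within $i$ steps. Since $|B|\le1$, there are $O(s)$ pairs and
arcs. So $O(s)$ rounds suffice, and the circuit has size $O(s^2+s|U|)$.

By Lemma~\ref{lem:frame}(2), this size is at least $\ell^{\Omega(\ell)}$. As
$|U|=\ell^{O(1)}$, the proposition follows.
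\end{proof}

\subsection{Do spare numbers help?}

Proposition~\ref{prop:lower} only asks Eve to win with a small fraction of the
sets $K_x$. This slack absorbs a limited supply of spare numbers.

\begin{lemma}\label{lem:remove}
Suppose that a deterministic arena with $s$ edges realizes a non-empty family
$\F$ with $z\ge1$ spare numbers. Then $\F$ is a union of at most $2^{2z^2}$
families, each realized without spare numbers by a deterministic arena with at
most $2zs$ edges.
\end{lemma}
\begin{proof}
Let $Z$ be the set of spare numbers and $v_0$ the realizing vertex. Since $\F$
is non-empty, $Z\in\Win(v_0)$. Let $\Lambda$ be a family of at most $2z$ subsets
of $Z$ that contains $\emptyset$ and $Z$. There are at most $2^{2z^2}$ such
families.

The vertices of the arena $\arena_\Lambda$ are the pairs $(u,C)$ with
$C\in\Lambda\cap\Win(u)$, where all pairs $(t,C)$ are merged into the target.
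For $u\neq t$, an action $a\in\En(u)$ is enabled at $(u,C)$ if
$(w,C\cap\nabla(u,a,w))$ is a vertex for every $w$. It leads to that vertex with
constraint $\nabla(u,a,w)$. This arena is deterministic and has at most $2zs$
edges. Let $\F_\Lambda\subseteq\Pow(U)$ be the family that it realizes at
$(v_0,Z)$.

If $K\subseteq U$ is winning at $(u,C)$, then $K\cup C\in\Win(u)$, by induction
on the rank. The base case $K=\emptyset$ uses $C\in\Win(u)$. So
$\F_\Lambda\subseteq\F$.

Conversely, let $K\in\F$ and take a winning tree from $(v_0,K\cup Z)$. By
determinism, any two of its knowledge sets are nested or disjoint. They
therefore have at most $2z-1$ distinct non-empty intersections with $Z$. Let
$\Lambda$ consist of these and $\emptyset$. Each position $(u,K')$ of the tree
gives a vertex $(u,K'\cap Z)$ of $\arena_\Lambda$, so the actions of the tree
are enabled there. They show that $K\in\F_\Lambda$.
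\end{proof}

We can now answer Q2.

\begin{theorem}\label{thm:main}
Fix $c\ge0$. For infinitely many $m$, there are a set $U$ of $m^{O(1)}$ numbers
and downward-closed families $\Sat\subseteq\Free\subseteq\Pow(U)$ such that:
\begin{enumerate}
\item $\Free$ is realized by an acyclic arena with $m$ edges;
\item $\Sat$ has an ordinary circuit of size $m^{O(1)}$, and is realized by an
acyclic arena with $m^{O(1)}$ edges and constraints of the forms $\Np$, $\{k\}$
and $\Np\setminus\{k\}$;
\item every deterministic arena that realizes a family $\F$ with
$\Sat\subseteq\F\subseteq\Free$, using arbitrary constraints and at most $m^c$
spare numbers, has $2^{\Omega(m)}$ edges.
\end{enumerate}
The hidden constants depend only on $c$.
\end{theorem}
\begin{proof}
We may take $c$ to be an integer. The first item is Lemma~\ref{lem:small}. The
second follows from Gaussian elimination and Theorem~\ref{thm:circuits}(3).

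For the third, note that $\F$ contains every $K_x$ and no $M_\pi$. Let the arena
have $s$ edges and use $z\le m^c\le\ell^{2c}$ spare numbers. If $z=0$, apply
Proposition~\ref{prop:lower}. Otherwise $2z^2\le D$, so one of the families of
Lemma~\ref{lem:remove} contains $K_x$ for a $D$-dense set of assignments $x$. It
contains no $M_\pi$, and Proposition~\ref{prop:lower} gives
$2zs\ge\ell^{\Omega(\ell)}$. In both cases
$s\ge\ell^{\Omega(\ell)}=2^{\Omega(m)}$.
\end{proof}

Here $c$ is fixed before $U$, and this order matters. By the construction in
Theorem~\ref{thm:spare}, the family $\Sat$ has a small deterministic arena once
the supply of spare numbers is a large enough polynomial in $|U|$. By the same
theorem, a superpolynomial lower bound for $\Free$ against every polynomial
supply would prove $\PSPACE\not\subseteq\NP/\poly$.

The arenas of Theorem~\ref{thm:circuits}(3) use non-determinism and constraints
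made of two intervals. We have seen that the first is necessary. So is the
second.

\begin{proposition}
Let $\Sat\subseteq\F\subseteq\Free$. An arena, deterministic or not, that
realizes $\F$ without spare numbers and whose constraints are single intervals
has $2^{\Omega(m)}$ edges.
\end{proposition}
\begin{proof}
Take a gate $[K\cap J\notin\Win^i(u)]$ for each vertex $u$, each
$i\le|V|\,|U|$, and each possibly empty interval $J$ of $U$. Intervals are
closed under intersection, so the negation of~\eqref{eq:fix} computes these
gates monotonically. We get a monotone circuit for $[K\notin\F]$ of size
polynomial in $|U|$ and in the number of edges. Apply Lemma~\ref{lem:frame}(2)
to a frame without pins and to $A=\{0,1\}^X$.
\end{proof}

\section{Conclusion}

We have read the antichains of~\cite{BBS26} as the objects that arenas describe,
and obtained the following answers.
\begin{description}
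\item[A1] Over a finite set of numbers, the antichains of small arenas are those
whose downward closure has a small circuit with restrictions, negation being
allowed. With polynomially many spare numbers, they correspond to the
downward-closed families in $\PSPACE/\poly$.
\item[A2] Determinizing an acyclic arena with $m$ edges takes $2^{\Theta(m)}$
edges in the worst case. The lower bound is unconditional and also holds for a
family recognizable in polynomial time.
\end{description}
For arenas with cycles, the cost of determinization lies between
$2^{\Omega(m)}$ and $2^{O(m^2)}$, and we leave the exponent open.

\end{document}
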